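\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ee}{\mathrm{e}}

\title{A Short Derivation of the Age of Information Distributions\\ in the Erlang Loss System}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider independent Poisson sources that share $c$ identical exponential servers with no waiting room. An update that finds the pool full is blocked (NP), or replaces a random (PR) or the stalest (PS) update of its own source, if there is one. Akar and Ulukus obtained the steady-state distributions of the age of information (AoI) and the peak AoI (PAoI) of this system in matrix-exponential form. We give a short proof of their formulas that treats all three policies and any number of sources at once, and needs neither Palm calculus nor the ergodic theorem. Labeling the updates as old or new at a fixed time, a known device, turns the AoI into the absorption time of a finite Markov chain. Moving one update from the old class to the new one then identifies its density with the published formula. The PAoI formula follows from one renewal equation. The proof also establishes that the steady-state limits exist, and shows that the AoI is stochastically smallest under PS and largest under NP.
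\end{abstract}

\section{Introduction}
A monitor that acts on remotely processed measurements depends on how recent its best measurement is. The age of information (AoI) \cite{kaul} expresses this as the current time minus the largest time stamp the monitor holds. The peak AoI (PAoI) \cite{costa} is the value of the age just before it drops. When several servers work in parallel, updates overtake one another, and a reception need not reduce the age. This complicates any analysis that follows the age from one drop to the next.

In this paper, we study the Erlang loss system, in which Poisson updates from one or more sources are handled by $c$ exponential servers without a buffer. We consider the non-preemptive (NP), preempt at random (PR), and preempt the stalest (PS) policies, with preemption allowed only within a source. The main result of Akar and Ulukus \cite[Theorems 2 and 3, Sections 4.3--4.5]{au} is that the steady-state AoI $\Delta$ and PAoI $\Phi$ of a source have the densities
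\begin{align}
f_\Delta(x)=\frac{\bm\beta\,\ee^{\bm Ax}\bm h}{-\bm\beta\bm A^{-1}\bm h},\qquad
f_\Phi(x)=\frac{\bm\beta\,\ee^{\bm Ax}\bm s}{-\bm\beta\bm A^{-1}\bm s},\qquad x\ge 0, \label{main}
\end{align}
for explicit $\bm A,\bm\beta,\bm h,\bm s$, recalled in Section~\ref{sec:cut}. It also gives all moments and the mean time between drops. Our aim is a simpler proof of this result.

Age distributions are commonly found by averaging over the cycles between drops. The reference \cite{inoue} does so along sample paths and expresses the AoI density through the difference of the delay and peak distributions, while \cite{kesidis} uses Palm inversion. The absorbing Markov chain (AMC) method of \cite{ag} describes one cycle by following a tagged update. The proof in \cite{au} combines this method with a stationary and ergodic version of the system, the property that Poisson arrivals see time averages (PASTA), the ergodic theorem, and Palm inversion. A further similarity transformation shows that the distributions are of phase type.

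A second line of work starts from the observation that the age is at least $x$ exactly when nothing generated in the last $x$ time units has been received. It is used for queues with periodic arrivals in \cite{champati}, and a related first-passage description of the age in gossip networks is given in \cite{mm}. Closest to our argument is the work of Dadlani et al.\ \cite[Eq.~(12)]{dadlani} on a buffered M/M/$c$ queue with failing servers. They label packets as old or fresh at a fixed time and note that the AoI is distributed as the time to the first fresh departure. They compute the mean AoI in this way, and the mean PAoI by tagging and PASTA. The labeling below is this same device, and the tagged chain is that of \cite{au}. Neither is claimed as new.

The contributions of this paper are as follows:
\begin{itemize}
\item We show that the first formula in \eqref{main} is a consequence of the balance equations of the loss system. The link is Lemma~\ref{lem:two}, which writes the tagged-chain probability in \eqref{main} as the difference of two survival probabilities. No averaging over arrivals or cycles enters, and the AoI is of phase type from the start.
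\item We obtain the PAoI formula and the mean cycle length from a single renewal equation. For both AoI and PAoI, we prove convergence from any initial state, which \cite{au} takes as given.
\item As a by-product of Lemma~\ref{lem:two}, we prove that the AoI distributions under PS, PR, and NP are stochastically ordered, as suggested numerically and left open in \cite{au}.
\end{itemize}

Section~\ref{sec:prel} lists the textbook facts we use, and Section~\ref{sec:model} defines the system. Section~\ref{sec:analysis} contains the proofs. Section~\ref{sec:num} works out a small example, and Section~\ref{sec:conc} concludes.

\section{Preliminaries}\label{sec:prel}
\subsection{Notation}
Bold symbols denote matrices and vectors, indexed by the states of a Markov chain. We write $\bm v(z)$ for the entry of $\bm v$ at state $z$, $\bm 1$ for a column of ones, and $\mathbb{I}\{\cdot\}$ for an indicator.

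\subsection{Markov Chains and the Renewal Equation}
Let a finite continuous-time Markov chain have transient matrix $\bm A$ and initial row vector $\bm\beta$, and suppose that absorption is possible from every state. Its transient state probabilities at time $x$ are $\bm\beta\ee^{\bm Ax}$. If $\bm s$ lists the rates into a given absorbing state, the chain is in that state at time $x$ with probability $\int_0^x\bm\beta\ee^{\bm Ay}\bm s\,dy$. Moreover,
\begin{align}
\int_0^\infty x^m\ee^{\bm Ax}\,dx=m!\,(-\bm A)^{-m-1},\qquad m=0,1,\ldots \label{int}
\end{align}
The absorption time has survival function $\bm\beta\ee^{\bm Ax}\bm 1$ and is said to be of phase type with representation $(\bm\beta,\bm A)$ \cite[Section III.4]{asmussen}.

For a finite irreducible chain with generator $\bm Q$, the state distribution converges to the unique probability vector $\bm\pi$ with $\bm\pi\bm Q=\bm 0$. The time $R$ between successive entries to a fixed state has finite mean, and the mean time spent in a state $z$ between these entries is $\bm\pi(z)\EE[R]$ \cite[Section II.4]{asmussen}.

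Finally, we use the discrete renewal theorem \cite[Section XIII.10]{feller}. Let $M$ be a random variable on $\{0,1,\ldots\}$ with $\EE[M]<\infty$ and $\PP(M=1)>0$, and let $q_l\geq 0$ be summable. Then
\begin{align}
p_l=q_l+\sum_{m=0}^{l-1}\PP(M=m)\,p_{l-m}\quad(l\ge1)
\qquad\Longrightarrow\qquad \lim_{l\to\infty}p_l=\frac{\sum_{l\geq 1} q_l}{\EE[M]}. \label{renewal}
\end{align}
The usual statement has $\PP(M=0)=0$. To reduce to it, move the term $m=0$ to the left and divide by $\PP(M>0)$.

\section{System Model}\label{sec:model}
There are $N\ge1$ independent Poisson sources and $c\geq 1$ servers, and service times are independent and exponential with rate $\mu>0$. An update is stamped with its generation time and enters service at once if a server is idle. If the pool is full, NP blocks the update. PR lets it replace a uniformly chosen update of its own source, and PS lets it replace the one with the earliest stamp. If its source has no update in service, it is blocked under PR and PS as well. The monitor receives an update when its service completes.

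We follow source 1, whose rate is $\lambda>0$. Updates of the other sources are called \emph{foreign}, and their total rate is $\lambda'\geq 0$. When $\lambda'=0$, the foreign count $k$ below is fixed at zero. At time $0$, the pool and the monitor may hold any updates with distinct non-positive stamps.

The AoI $\Delta(t)$ is $t$ minus the largest source-1 stamp received by time $t$. A source-1 update is \emph{successful} if its reception raises this largest stamp. Let the $l$th successful update be generated at $t_l$ and received at $d_l$. Its service time, and the peak and length of the cycle it opens, are
\begin{align*}
U_l=d_l-t_l,\qquad \Phi_l=d_{l+1}-t_l,\qquad \Psi_l=d_{l+1}-d_l=\Phi_l-U_l .
\end{align*}
The steady-state variables $\Delta$, $\Phi$, and $\Psi$ are the limits in distribution of $\Delta(t)$, $\Phi_l$, and $\Psi_l$.

Let $W(t)=(n,k)$ count the source-1 and foreign updates in service. A preemption changes neither count, so $W$ is the same irreducible Markov chain under all three policies. The counts decrease at rates $n\mu$ and $k\mu$, and increase at rates $\lambda$ and $\lambda'$ while $n+k<c$. We denote the generator by $\bm Q$. By detailed balance, the stationary vector $\bm\pi$ is given by
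\begin{align*}
\pi_{n,k}\ \propto\ \frac{(\lambda/\mu)^n}{n!}\,\frac{(\lambda'/\mu)^k}{k!},\qquad n+k\le c .
\end{align*}
An admitted source-1 update has \emph{companions} $(i,k)$, where $i+k<c$, if it starts service next to $i$ other source-1 updates and $k$ foreign ones. This happens when it finds $W=(i,k)$, and under PR and PS also when it finds a full pool with $W=(i+1,k)$. Accordingly, we define the admission rates
\begin{align}
b_{i,k}=\lambda\pi_{i,k}+\lambda\pi_{i+1,k}\,\mathbb{I}\{\text{PR or PS, and } i+k=c-1\},\qquad
\gamma=\sum_{i+k<c}b_{i,k}. \label{b}
\end{align}

\section{Analytical Model}\label{sec:analysis}
Throughout this section, the policy is any one of NP, PR, and PS, and $c$, $N$, and the initial state are arbitrary.

\subsection{The Cut Method}\label{sec:cut}
A \emph{cut} divides the source-1 updates into \emph{old} and \emph{new} ones, so that every old stamp precedes every new stamp and all future arrivals are new. We may also set aside a \emph{tagged} update $P^*$ whose stamp lies between the two classes. The labels have no effect on the operation of the pool.

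Let $i$, $j$, and $k$ count the old, new, and foreign updates in service. Let $e=1$ if $P^*$ is in service, and $e=0$ if it has been received or no update is tagged. We follow $X=(i,j,k,e)$ until a new update is received or $P^*$ is preempted. At that moment, $X$ is absorbed in the state $\mathsf s$ if $e=0$ and in the state $\mathsf u$ if $e=1$. By memorylessness, $X$ is a Markov chain with the rates in Table~\ref{tab:rates}. The policy enters only in the last two rows: PR chooses uniformly among the $i+j+e$ source-1 updates, whereas PS takes an old update if there is one, and $P^*$ next. Replacing a new update by a new one, or a foreign update by a foreign one, leaves $X$ unchanged.

\begin{table}[t]
\centering
\caption{Transitions of $X$ from $(i,j,k,e)$, where $i+j+k+e\le c$. The pool is full if equality holds.}
\label{tab:rates}
\smallskip
\begin{tabular}{llll}
\toprule
Event & Condition & Next state & Rate\\
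\midrule
old update completes & $i>0$ & $(i-1,j,k,e)$ & $i\mu$\\
foreign update completes & $k>0$ & $(i,j,k-1,e)$ & $k\mu$\\
new update completes & $j>0$ & $\mathsf s$ if $e=0$, $\mathsf u$ if $e=1$ & $j\mu$\\
$P^*$ completes & $e=1$ & $(i,j,k,0)$ & $\mu$\\
source-1 arrival & not full & $(i,j+1,k,e)$ & $\lambda$\\
foreign arrival & not full & $(i,j,k+1,e)$ & $\lambda'$\\
old update preempted & full, $i>0$ & $(i-1,j+1,k,e)$ & PR: $\frac{\lambda i}{i+j+e}$, \ PS: $\lambda$\\[2pt]
$P^*$ preempted & full, $e=1$ & $\mathsf u$ & PR: $\frac{\lambda}{i+j+1}$, \ PS: $\lambda\,\mathbb{I}\{i=0\}$\\
\bottomrule
\end{tabular}
\end{table}

Let $\bm A$ be the transient matrix of $X$, let $\bm s$ list the rates into $\mathsf s$, and let $\bm h$ be the indicator of the set $\mathcal L_2$ of states with $e=0$. Let $\bm\beta$ put mass $b_{i,k}/\gamma$ on $(i,0,k,1)$. Absorption is possible from every state, since the pool can drain and a new update can then be served. These are the objects of \cite{au}, where $e=1$ and $e=0$ are called the first and second stage. We have only added the state $(c,0,0,0)$, which cannot be reached from any other state and so does not affect \eqref{main}.

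Without a tag, the chain lives on $\mathcal L_2$, whose states we abbreviate to $(i,j,k)$. Let $\bm S$ be the block of $\bm A$ on $\mathcal L_2$, let $\bm\alpha$ put mass $\pi_{n,k}$ on $(n,0,k)$, and set
\begin{align*}
\bm v_x=\ee^{\bm Sx}\bm 1 .
\end{align*}
Thus $\bm v_x(i,j,k)$ is the probability that no new update is received during the next $x$ time units. The following lemma compares the two cuts on either side of one update.

\begin{lemma}\label{lem:two}
For $i+j+k<c$ and $x\geq 0$,
\begin{align*}
\bm v_x(i+1,j,k)-\bm v_x(i,j+1,k)=(\ee^{\bm Ax}\bm h)(i,j,k,1).
\end{align*}
\end{lemma}
\begin{proof}
Start the pool in the state $(i,j,k,1)$. Counting $P^*$ as old shows that the first term is the probability that no update later than $P^*$ is received by time $x$. Counting $P^*$ as new shows that the second term is the probability that, in addition, $P^*$ is not received by time $x$. The difference is the probability that by time $x$ the monitor has received $P^*$ and nothing later, which is the event $X(x)\in\mathcal L_2$.
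\end{proof}

\subsection{Distribution of AoI}
\begin{theorem}\label{thm:aoi}
The AoI $\Delta(t)$ converges in distribution. Its limit $\Delta$ is of phase type with representation $(\bm\alpha,\bm S)$, and for $x\geq 0$ and $m=1,2,\ldots$,
\begin{align*}
f_\Delta(x)=\frac{\bm\beta\,\ee^{\bm Ax}\bm h}{-\bm\beta\bm A^{-1}\bm h},\qquad
\EE[\Delta^m]=\frac{m!\,\bm\beta(-\bm A)^{-m-1}\bm h}{-\bm\beta\bm A^{-1}\bm h}.
\end{align*}
\end{theorem}
\begin{proof}
Fix a time $r\geq 0$ and call old everything generated up to $r$. Then $\Delta(r+x)\ge x$ if and only if no new update is received by $r+x$. By the Markov property at time $r$,
\begin{align}
\PP(\Delta(r+x)\ge x)=\sum_{n,k}\PP\big(W(r)=(n,k)\big)\,\bm v_x(n,0,k)\ \longrightarrow\ \bm\alpha\,\ee^{\bm Sx}\bm 1
\quad\text{as } r\to\infty. \label{cut}
\end{align}
The limit is continuous in $x$. This proves the convergence and the phase-type representation, and gives $f_\Delta(x)=-\bm\alpha\bm S\bm v_x$.

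It remains to rewrite this density. Put $\bm w(n,k)=\bm v_x(n,0,k)$. From a state with $j=0$, the untagged chain moves exactly as $W$ does, with one exception. The admission of a source-1 update with companions $(i,k)$ takes it to $(i,1,k)$, whereas $W$ moves to $(i+1,k)$, or stays there in the case of a preemption. Hence, by \eqref{b},
\begin{align}
\bm\alpha\bm S\bm v_x=\bm\pi\bm Q\bm w+\sum_{i+k<c}b_{i,k}\big[\bm v_x(i,1,k)-\bm v_x(i+1,0,k)\big]. \label{balance}
\end{align}
Since $\bm\pi\bm Q=\bm 0$, Lemma~\ref{lem:two} gives $f_\Delta(x)=\gamma\,\bm\beta\ee^{\bm Ax}\bm h$. Integrating with \eqref{int} yields $1/\gamma=-\bm\beta\bm A^{-1}\bm h$ and the moments.
\end{proof}

\subsection{Distribution of PAoI}
To each admitted source-1 update, attach the chain $X$ in which that update is tagged, started at its admission. Let $V$ be the time at which the chain enters $\mathcal L_2$, and $T$ its absorption time. The chain ends in $\mathsf s$ exactly when the update is received before all later ones, that is, when the update is successful. For the $l$th successful update, the first later one to be received is the $(l+1)$th, so that $(V,T)=(U_l,\Phi_l)$. In the formulas below, $X$ has initial vector $\bm\beta$.

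\begin{theorem}\label{thm:paoi}
The sequences $\Phi_l$ and $\Psi_l$ converge in distribution, and for $x\geq 0$ and $m=1,2,\ldots$,
\begin{align*}
f_\Phi(x)=\frac{\bm\beta\,\ee^{\bm Ax}\bm s}{-\bm\beta\bm A^{-1}\bm s},\qquad
\EE[\Phi^m]=\frac{m!\,\bm\beta(-\bm A)^{-m-1}\bm s}{-\bm\beta\bm A^{-1}\bm s},\qquad
\EE[\Psi]=\frac{\bm\beta\bm A^{-1}\bm h}{\bm\beta\bm A^{-1}\bm s}.
\end{align*}
\end{theorem}
\begin{proof}
Suppose first that the pool starts empty. Let $R$ be the time of its first return to the empty state, and $M$ the number of successful receptions up to $R$. We have $\PP(M=1)>0$, because a lone source-1 update may arrive and complete. For a Borel set $B\subseteq\mathbb R^2$, put
\begin{align*}
p_l=\PP\big((U_l,\Phi_l)\in B\big),\qquad q_l=\PP\big(M\ge l,\ (U_l,\Phi_l)\in B\big).
\end{align*}
The pool starts afresh at $R$, and for $l>M$ the pair $(U_l,\Phi_l)$ is the $(l-M)$th pair of the restarted system. So these sequences satisfy the equation in \eqref{renewal}.

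Before $R$, the pool spends mean time $\pi_{n,k}\EE[R]$ in the state $(n,k)$, and source-1 arrivals occur at rate $\lambda$ in every state. The mean number of updates admitted before $R$ with companions $(i,k)$ is therefore $b_{i,k}\EE[R]$. Now $\sum_l q_l$ is the mean number of updates admitted before $R$ whose chain ends in $\mathsf s$ with $(V,T)\in B$. By the strong Markov property at each admission,
\begin{align*}
\sum_{l\geq 1} q_l=\gamma\,\EE[R]\ \PP\big(X(\infty)=\mathsf s,\ (V,T)\in B\big).
\end{align*}
For $B=\mathbb R^2$, this reads $\EE[M]=\gamma\,\EE[R]\,\PP(X(\infty)=\mathsf s)<\infty$. Hence \eqref{renewal} gives
\begin{align}
\lim_{l\to\infty}\PP\big((U_l,\Phi_l)\in B\big)=\PP\big((V,T)\in B\ \big|\ X(\infty)=\mathsf s\big). \label{peak}
\end{align}
From any other initial state, the pool empties after finitely many receptions. Conditioning on the number of successful ones only shifts $l$, so \eqref{peak} still holds by bounded convergence.

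Finally, $\PP(T\le x,\,X(\infty)=\mathsf s)=\int_0^x\bm\beta\ee^{\bm Ay}\bm s\,dy$, which with \eqref{int} gives the density and moments of $\Phi$. The time that $X$ spends in $\mathcal L_2$ has mean $-\bm\beta\bm A^{-1}\bm h$. It equals $T-V$ on $\{X(\infty)=\mathsf s\}$ and is zero otherwise. Dividing by $\PP(X(\infty)=\mathsf s)=-\bm\beta\bm A^{-1}\bm s$ gives $\EE[\Psi]$.
\end{proof}

\begin{remark}[One server, one source]
Here \eqref{cut} can be read off directly. Under PR and PS, the next arrival is always admitted, so $\Delta$ is the sum of two independent exponential variables with rates $\lambda$ and $\mu$. Under NP, an old update must first finish if the server is busy, which it is with probability $\lambda/(\lambda+\mu)$. This adds $\frac1\mu-\frac1{\lambda+\mu}$ to the mean, in agreement with \cite{costa}.
\end{remark}

\subsection{Comparison of the Policies}
Theorems~\ref{thm:aoi} and \ref{thm:paoi} complete the proof of the result of \cite{au}. Lemma~\ref{lem:two} also orders the AoI distributions. For a single source, the advantage of PS is in line with the optimality of preemptive last-generated-first-served scheduling \cite{bedewy}.

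\begin{proposition}\label{prop:order}
For fixed $c,\lambda,\lambda',\mu$ and every $x\ge0$,
\begin{align*}
\PP(\Delta_{\rm PS}>x)\le\PP(\Delta_{\rm PR}>x)\le\PP(\Delta_{\rm NP}>x).
\end{align*}
\end{proposition}
\begin{proof}
The vector $\bm\alpha$ does not depend on the policy. The matrices $\bm S$ differ only in the rate of the move $(i,j,k)\to(i-1,j+1,k)$ from a full state with $i>0$. This rate is $0$ under NP, $\lambda i/(i+j)$ under PR, and $\lambda$ under PS. Let $\bm S$ and $\bm S'$ belong to two policies, with the larger rates in $\bm S'$. By Lemma~\ref{lem:two}, the move cannot increase $\bm v_y=\ee^{\bm Sy}\bm 1$, so $(\bm S'-\bm S)\bm v_y\le\bm 0$ entrywise. Since $\ee^{\bm S'y}$ is non-negative for $y\geq 0$,
\begin{align*}
\ee^{\bm S'x}\bm 1-\ee^{\bm Sx}\bm 1=\int_0^x\ee^{\bm S'(x-y)}(\bm S'-\bm S)\bm v_y\,dy\le\bm 0 .
\end{align*}
Multiply on the left by $\bm\alpha$ and apply Theorem~\ref{thm:aoi}.
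\end{proof}

\subsection{Discussion}
The AoI distribution is already determined by the single line \eqref{cut}. The tagged states, Lemma~\ref{lem:two}, and \eqref{balance} are needed in Theorem~\ref{thm:aoi} only to recover the form \eqref{main}. The representation $(\bm\alpha,\bm S)$ has $(c+1)(c+2)/2$ phases for one source, compared with $c^2+2c$ in \cite{au}. For several sources, it has $\binom{c+3}{3}$ phases, and the other sources enter only through $\lambda'$.

For the PAoI, we keep the tagged chain of \cite{au}. The renewal equation takes the place of the stationary construction, PASTA, and the ergodic theorem, and it gives the limit of the law of $\Phi_l$ itself rather than of an empirical average. The diagonal rescaling in \cite[Proposition~4]{au}, which converts the PAoI formula to phase-type form, applies unchanged and is not used here.

\section{Numerical Results}\label{sec:num}
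\begin{example}\upshape
Take one source, $c=2$, and $\lambda=\mu=1$, so that $\bm\pi=(\frac25,\frac25,\frac15)$. We omit the coordinate $k=0$. The mean absorption times $\bm m=-\bm S^{-1}\bm 1$ follow by back substitution, and $\EE[\Delta]=\bm\alpha\bm m$. Under every policy, $\bm m(0,2)=\frac12$, $\bm m(0,1)=\frac34$, and $\bm m(0,0)=\frac74$. The remaining values are as follows.
\begin{center}
\begin{tabular}{lcccccc}
\toprule
 & $\bm m(1,1)$ & $\bm m(1,0)$ & $\bm m(2,0)$ & $b_0$ & $b_1$ & $\EE[\Delta]$\\
\midrule
NP & $7/8$ & $29/16$ & $37/16$ & $2/5$ & $2/5$ & $151/80$\\
PR & $4/5$ & $71/40$ & $107/60$ & $2/5$ & $3/5$ & $53/30$\\
PS & $3/4$ & $7/4$ & $7/4$ & $2/5$ & $3/5$ & $7/4$\\
\bottomrule
\end{tabular}
\end{center}
The means are ordered as Proposition~\ref{prop:order} requires. Integrating \eqref{balance} over $x$ gives the check $\sum_i b_i[\bm m(i+1,0)-\bm m(i,1)]=1$, which holds in each row.
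\end{example}

\section{Conclusions}\label{sec:conc}
We have rederived the AoI and PAoI distributions of the Erlang loss system with Poisson sources, exponential servers, and the NP, PR, or PS policy with self-preemption. The AoI formula comes from a cut at a fixed time and the balance equations, and the PAoI formula from a renewal equation. Shifting the cut by one update also shows that the AoI is stochastically smallest under PS and largest under NP. We have not addressed the corresponding ordering of the PAoI, non-exponential service times, or preemption across sources.

\end{document}
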